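\documentclass[a4paper]{article}
\usepackage[top=2.8cm,bottom=3cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\zero}{\mathbf{0}}

\title{Random Linear Sum Assignment with Edition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear sum assignment problem with edition (LSAPE), each element of two sets is either substituted, removed or inserted. We ask what an optimal solution costs, and which kinds of operations it uses, when the edit costs are independent and exponential. Parisi's formula and its known extensions do not apply, because they fix the number of operations in advance. We give an exact formula for the expected cost and the exact law of the number of substitutions, for all sizes and all removal and insertion rates. Both are read from two independent coupon collectors. They follow from two general theorems on random bipartite graphs with arbitrary lower and upper degree bounds, and more generally with a generalized polymatroid constraint on each side. The expected optimal cost is the expected area of the union of two random staircases, and the law of the number of edges is given by their intersection. In particular, we obtain the expected cost and the law of the size of a minimum edge cover of $K_{n,m}$, for every $n$ and $m$.
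\end{abstract}

\section{Introduction}\label{sec-intro}
When two sets are compared by matching their elements, it is often useful to leave some elements out, at a price. Bipartite approximations of the graph edit distance are built on this idea \cite{rb09}. Bougleux and Brun \cite{bb16} gave it the following compact form.

\begin{problem}[LSAPE]\label{pb-lsape}
Consider $n\geq1$ rows, $m\geq1$ columns, and non-negative costs $c_{i,j}$ for substituting column $j$ for row $i$, $c_{i,\epsilon}$ for removing row $i$, and $c_{\epsilon,j}$ for inserting column $j$. An $\epsilon$-assignment is a set of these operations which involves each row and each column exactly once. Find an $\epsilon$-assignment of minimal total cost.
\end{problem}

\noindent
They solve this problem by a Hungarian algorithm with two phases, one for the columns and one for the remaining rows, and they time it on random edit cost matrices. What the solution itself looks like on such a matrix does not seem to have been asked.

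\begin{problem}[random LSAPE]\label{pb-random}
Let all costs be independent and exponential, with rate $1$ for substitutions, $\alpha>0$ for removals and $\beta>0$ for insertions. Find the expectation of the optimal cost $C$, and the law of the number $S$ of substitutions in the optimal $\epsilon$-assignment.
\end{problem}

Without edition and for $n=m$, the expected cost is $\sum_{k=1}^n1/k^2$. This was conjectured by Parisi \cite{par98} and proved in \cite{lw04,nps05}, after Aldous had established the limit $\pi^2/6$ \cite{ald01}. The formula has been extended to matrices with zeros \cite{lw04}, to weighted rows and columns \cite{bcr02,was05}, to vertices with capacities \cite{was10}, and to polymatroid constraints on both sides \cite{hw10}. Recently, W\"astlund computed the moment generating function of the optimal $k$-matching \cite{was26}, and Mordant proved a central limit theorem for the assignment cost \cite{mor26}. In all these results the number of edges is prescribed. An $\epsilon$-assignment has $n+m-S$ edges, and this number is chosen by the optimization. The usual padding to a square matrix does not remove the difficulty, since it creates forbidden entries.

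The closest work is that of Hessler and W\"astlund \cite{hw10} on the minimum edge cover, whose size is also free. From exact results for a prescribed size, they show that its cost on $K_{n,n}$ tends to $\Omega^2+2\Omega$, where $\Omega e^\Omega=1$; see also \cite{was09b}. As we recall it, their paper ends with a conjecture on an exact finite version, called the outer-corner conjecture. We have not compared its wording with our statements. So the shape of our formula for the mean may have been anticipated there for covers, but we know of no proof.

In this report we solve Problem~\ref{pb-random}. Draw with replacement from an urn containing the $n$ rows, each of weight $1$, and a ball $\epsilon$ of weight $\beta$. Let $I_k$ be the number of distinct rows seen before the $k$th draw of $\epsilon$. Define $J_l$ from an independent urn containing the $m$ columns and a ball $\epsilon$ of weight $\alpha$. We show that
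\begin{gather}
\E C=\frac1{\alpha\beta}\sum_{k,l\geq1}\PP\bigl(I_k+J_l\leq\max\{m-k,\,n-l\}\bigr),\label{eq-mean}\\
\PP(S\leq q)=\PP\bigl(I_{m-q}+J_{n-q}\leq q\bigr),\qquad 0\leq q<\min\{n,m\}.\label{eq-law}
\end{gather}
The proof needs a class of problems which is stable under contraction (Section~\ref{sec-constraints}). We show that each of the two phases of \cite{bb16} fills the rows as an urn would (Section~\ref{sec-phases}). This gives the expected cost and the law of the size of the optimum in the whole class (Section~\ref{sec-main}). The LSAPE and the edge cover are two special cases (Section~\ref{sec-appli}).

Several tools are borrowed. The urn and the nesting of successive optima come from \cite{bcr02}. The two-dimensional urn process, the extra vertex, and the use of locality to justify a conditioning are due to W\"astlund \cite{was05,was09,was10}, and were extended to polymatroids in \cite{hw10}. We add three ingredients: a slack on the lower bounds, which closes the induction; a polyhedral proof of nesting, which covers both phases; and an identity in law which is insensitive to a convex penalty on the size. The last one yields the law of the size.

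\section{Assignments with Degree Constraints}\label{sec-constraints}
\subsection{Definition and combinatorial properties}
Let $\U$ and $\V$ be non-empty finite sets of rows and columns. We write $\NN=\{0,1,\ldots\}$, $\be_i$ for a unit vector, and $t_+=\max\{t,0\}$.

\begin{definition}[constraint]\label{def-constraint}
A constraint on $\U$ is a pair of functions $r,d:\NN^\U\to\NN$, the rank and the deficiency, such that $r$ is bounded, $r(\zero)=0$, $d$ vanishes somewhere, and for each $i\in\U$ the gains $r(\bz+\be_i)-r(\bz)$ and $d(\bz)-d(\bz+\be_i)$ are non-increasing in $\bz$ and satisfy
\begin{equation}\label{eq-gains}
0\leq d(\bz)-d(\bz+\be_i)\leq r(\bz+\be_i)-r(\bz)\leq1.
\end{equation}
We set $R=\max r$. A constraint on $\V$ is denoted by $(r',d')$, with $R'=\max r'$.
\end{definition}

\begin{example}\label{ex-bounds}
Degree bounds $0\leq\ell_i\leq u_i<\infty$ define the constraint
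\[
r(\bz)=\sum_i\min\{z_i,u_i\},\qquad d(\bz)=\sum_i(\ell_i-z_i)_+ .
\]
The bounds hold for $\bz$ iff $r(\bz)=\sum_iz_i$ and $d(\bz)=0$. The reader may keep this case in mind throughout.
\end{example}

\noindent
We consider bipartite multigraphs on $\U$ and $\V$. A finite set $F$ of edges stands for its vector of row degrees inside $r$ and $d$, and for its vector of column degrees inside $r'$ and $d'$. The monotonicity of the gains has three immediate consequences.
\begin{enumerate}
\item[(P1)] Let $\bz\leq\bz'$. If $d(\bz)=d(\bz')$, then the functions $d(\bz+\cdot)$ and $d(\bz'+\cdot)$ are equal. If $r(\bz)=r(\bz')$, then this holds for both $r$ and $d$.
\item[(P2)] The function $r+d$ is non-decreasing. On any finite set of edges, $r$ and $d(\zero)-d$ are rank functions of matroids.
\item[(P3)] If $d(\bz)>0$, some row has a positive gain for $d$ at $\bz$. If $r(\bz)<R$, some row has a positive gain for $r$. In particular $d(\zero)\leq R$.
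\end{enumerate}

\begin{definition}[instance]\label{def-instance}
An instance consists of constraints $(r,d)$ and $(r',d')$ and of a slack $\delta\in\NN$ such that
\begin{equation}\label{eq-compat}
d(\zero)\leq\delta+R',\qquad d'(\zero)\leq R.
\end{equation}
A finite set $F$ of edges is $\delta$-feasible if $r(F)=r'(F)=|F|$, $d'(F)=0$ and $d(F)\leq\delta$.
\end{definition}

\noindent
The applications have $\delta=0$. Eq.~\ref{eq-compat} guarantees that a feasible multigraph exists. Indeed, $k=\max\{d(\zero)-\delta,d'(\zero)\}$ is at most $\min\{R,R'\}$. By (P3), we can build a degree vector on each side in $k$ unit steps which all increase the rank, and which decrease the deficiency as long as it is positive. Any multigraph with these degrees is feasible.

\subsection{Random costs and urns}
Each row $i$ has a weight $a_i>0$ and each column $j$ a weight $b_j>0$. There are infinitely many edges between $i$ and $j$. Their costs form a Poisson process of rate $a_ib_j$ on $(0,\infty)$, independently for each pair. Equivalently, the costs at column $j$ form a Poisson process of rate $b_j\sum_ia_i$, and each edge chooses its row independently, with probabilities proportional to the $a_i$.

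\begin{problem}\label{pb-general}
Given an instance and a convex non-decreasing penalty $\phi:\NN\to\mathbb{R}$, find the $\delta$-feasible set $A_\delta$ which minimizes $w(F)=c(F)+\phi(|F|)$, where $c(F)$ is the total cost of $F$.
\end{problem}

\noindent
Almost surely, finitely many edges cost less than any given bound, and distinct finite sets have distinct values of $w$. So $A_\delta$ exists and is unique. When $\phi=0$ we write $C=c(A_\delta)$ and $N=|A_\delta|$. The cost $C$ is integrable, being at most the cheapest cost of a fixed feasible multigraph.

The row urn is a vector $\bX(x)$, $x\geq0$, of independent Poisson counting processes with rates $a_i$. The column urn $\bY(y)$, $y\geq0$, has rates $b_j$ and is independent of $\bX$. We will use the times
\[
\sigma=\min\{x: r(\bX(x))\geq d'(\zero)\},\qquad
\tau=\min\{x\geq\sigma: d(\bX(x))\leq\delta\}.
\]

\section{The Two Phases of the Optimization}\label{sec-phases}
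\subsection{Linear programming and local augmentations}
We use the following classical facts on generalized polymatroids \cite{ft88}; see also \cite[Section~5.1]{bf16}. Let $W$ be a finite set and let $g,h$ be integer set functions on $W$ vanishing at $\emptyset$. Assume that $g$ is supermodular, $h$ is submodular, and $h(T)-g(T')\geq h(T\setminus T')-g(T'\setminus T)$ for all $T,T'$. The polytope
\[
\{\bp\in\mathbb{R}^W: g(T)\leq\bp(T)\leq h(T)\ \text{for all }T\subseteq W\}
\]
is called an integral g-polymatroid. This class is stable under product with $[0,1]$, and under non-empty intersection with a plank $\{k\leq\bp(W)\leq k'\}$ with integer bounds. The intersection of two integral g-polymatroids has integer vertices.

Let $r,d$ be integer set functions on $W$ with $r(\emptyset)=d(W)=0$, whose gains are non-increasing and satisfy Eq.~\ref{eq-gains}. Then $g(T)=d(W\setminus T)$ and $h=r$ define an integral g-polymatroid $\Pi(r,d)$, since
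\[
r(T)-r(T\setminus T')\geq d(T\setminus T')-d(T)\geq d(W\setminus T')-d\bigl((W\setminus T')\cup(T\cap T')\bigr).
\]
Its integer points are the indicator vectors of the sets $F$ with $r(F)=|F|$ and $d(F)=0$.

\begin{lemma}\label{lem-local}
Assume that $\delta\geq1$ and that Eq.~\ref{eq-compat} also holds for $\delta-1$. Let $A$ be $\delta$-feasible with $d(A)=\delta$. Call a row $i$ open if $d(A+\be_i)<\delta$. Call an edge open if it is not in $A$ and its row is open. Call a set local if it has at most one open edge.
\begin{enumerate}
\item[(i)] If $G$ has no open edge and $f$ is open, then $d(G+f)=d(G)-1$ and $r(G+f)=r(G)+1$.
\item[(ii)] If $A$ minimizes $w$ among the local $\delta$-feasible sets, then $A=A_\delta$.
\item[(iii)] If $A=A_\delta$, then $A_{\delta-1}$ has exactly one open edge $f$, and
\[
d(A_{\delta-1})=d(A+f)=d(A\cup A_{\delta-1})=\delta-1.
\]
\end{enumerate}
\end{lemma}
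\begin{proof}
The edges of $G\setminus A$ have zero gain for $d$ at $A$, so $d(A\cup G)=\delta$. But $d((A\cup G)+f)\leq d(A+f)<\delta$. So $f$ has gain $1$ for $d$ at $A\cup G$, hence at $G$. With Eq.~\ref{eq-gains}, this proves (i).

We treat (ii) and (iii) together. Let $B=A_\delta$ in case (ii) and $B=A_{\delta-1}$ in case (iii). Let $W=A\cup B$, let $O$ be the set of open edges of $W$, and let $o$ be a new element. For $T\subseteq W+o$, define $T^\circ=T\setminus(O+o)$ and
\begin{gather*}
\nu(T)=\min\{1,|T\cap O|\}+\mathbf{1}_{o\in T},\\
\tilde r(T)=r(T^\circ)+\nu(T),\qquad
\tilde d(T)=\bigl(d(T^\circ)-\nu(T)-\delta+1\bigr)_+ .
\end{gather*}
The gains of $\tilde r$ and $\tilde d$ are non-increasing and satisfy Eq.~\ref{eq-gains}, since taking the positive part only multiplies a gain by $\mathbf{1}_{\tilde d(T)>0}$. Also $\tilde d(W+o)=0$. By (i), the integer points of $\Pi(\tilde r,\tilde d)$ correspond to the local sets $F\subseteq W$ with $r(F)=|F|$, taken with $o$ if $d(F)\leq\delta$, or without $o$ if $d(F)\leq\delta-1$.

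Let $\tilde A=A+o$. Let $\tilde B=B+o$ in case (ii) and $\tilde B=B$ in case (iii). Consider
\[
\bp=(1-\lambda)\mathbf{1}_{\tilde A}+\lambda\mathbf{1}_{\tilde B},\qquad\lambda=1/(|B|+2).
\]
We check that $\bp\in\Pi(\tilde r,\tilde d)$. As $\bp(O)\leq1$, we have $\bp(T\setminus T^\circ)\leq\nu(T)$ for every $T$. Since $A$ and $B$ are independent for $r$, we also have $\bp(T^\circ)\leq r(T^\circ)$. So $\bp(T)\leq\tilde r(T)$. Next, for $F\in\{A,B\}$,
\[
d(T^\circ)\leq d(F\cap T^\circ)\leq d(F)+|F\setminus T^\circ|\leq\delta-1+|\tilde F\setminus T^\circ|.
\]
Averaging gives $d(T^\circ)-\delta+1\leq\bp((W+o)\setminus T)+\nu(T)$, which is the required lower bound.

The restriction of $\bp$ to $W$ also lies in $\Pi(r',d')$, and in the plank whose bounds are $\lfloor\bp(W)\rfloor$ and $\lceil\bp(W)\rceil$. By integrality, $\bp$ is an average of integer points which satisfy all these constraints. Each of them is a local $\delta$-feasible set taken with $o$, or a local $(\delta-1)$-feasible set taken without $o$. Their sizes take at most two consecutive values. So the average of their penalties is the value at $\bp(W)$ of the linear interpolation of $\phi$. By convexity, the average of $w$ over these sets is at most
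\begin{equation}\label{eq-average}
(1-\lambda)w(A)+\lambda w(B).
\end{equation}

In case (ii), each of these sets has value at least $w(A)$. So $w(B)\geq w(A)$, and $A=B$ by uniqueness. In case (iii), the sets taken with $o$ have total weight $1-\lambda$ and value at least $w(A)$. The others have total weight $\lambda$ and value at least $w(B)$. By Eq.~\ref{eq-average} and uniqueness, the latter are all equal to $B$. So $B$ is local. It has an open edge $f$, as otherwise $d(B)\geq d(A\cup B)=\delta$. By (i), $d(A\cup B)=\delta-1$, and $d(B)$ lies between this value and $\delta-1$.
\end{proof}

\subsection{Law of the augmentations}
\begin{lemma}\label{lem-step}
Assume that $\delta\geq1$ and that Eq.~\ref{eq-compat} also holds for $\delta-1$. Condition on the row degrees of $A_\delta$, and suppose that $d(A_\delta)=\delta$. Then the row of the open edge of $A_{\delta-1}$ is distributed on the open rows proportionally to the weights $a_i$.
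\end{lemma}
\begin{proof}
Condition on the costs and the columns of all edges. Fix a finite set $A$ of edges, and condition on their rows, assumed to make $A$ $\delta$-feasible with $d(A)=\delta$. This determines the open rows. For every other edge, reveal whether its row is open, and reveal the row if it is not. The rows of the open edges remain independent, with probabilities proportional to the $a_i$.

By Lemma~\ref{lem-local}(i), the revealed data tell which local sets are $\delta$-feasible and which are $(\delta-1)$-feasible. By (ii), they determine whether $A=A_\delta$. If so, by (iii) they determine $A_{\delta-1}$, as the best local $(\delta-1)$-feasible set. So the row of its open edge has the stated law. It remains to sum over the countably many choices of $A$ and of its rows.
\end{proof}

\noindent
Let $P$ be the cheapest set such that $r(P)=|P|=d'(\zero)$ and $d'(P)=0$. It is the result of the first phase, which satisfies the columns and ignores the deficiency of the rows. The second phase reduces this deficiency one unit at a time.

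\begin{proposition}\label{prop-urn}
For every penalty, $A_\delta=P$ if $d(P)\leq\delta$, and $d(A_\delta)=\delta$ otherwise. The random functions $d(P+\cdot)$ and $d(A_\delta+\cdot)$ have the same laws as $d(\bX(\sigma)+\cdot)$ and $d(\bX(\tau)+\cdot)$, respectively.
\end{proposition}
\begin{proof}
By (P2), $r'(P)=|P|$, so $P$ is $\delta$-feasible when $d(P)\leq\delta$. Every feasible set contains a basis of the matroid $d'(\zero)-d'$, and this basis competes with $P$. Since costs are positive and $\phi$ is non-decreasing, $A_\delta=P$ when $d(P)\leq\delta$. For smaller $\delta$, repeated use of Lemma~\ref{lem-local}(iii) gives $d(A_\delta)=\delta$.

\emph{First phase.} For $0\leq k\leq d'(\zero)$, consider the auxiliary instance with constraints $(r,R-r)$ and $(d'(\zero)-d',0)$, slack $R-k$ and no penalty. Its optimum $P_k$ has $k$ edges, $P_0=\emptyset$, and $P_{d'(\zero)}=P$. By Lemma~\ref{lem-local}(iii), there is an open edge $f$ such that $r(P_{k+1})=r(P_k+f)=r(P_k\cup P_{k+1})$. By (P1), the pair of functions $(r,d)(P_{k+1}+\cdot)$ equals $(r,d)(P_k+f+\cdot)$. By Lemma~\ref{lem-step}, the row of $f$ is chosen proportionally to the weights among the rows which increase $r$ at $P_k$.

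The pair $(r,d)(\bX+\cdot)$ makes exactly the same transition at each arrival which increases $r$. By (P1), it is unchanged by the other arrivals. So after $d'(\zero)$ transitions the two pairs have the same law.

\emph{Second phase.} We use downward induction on $\delta$. For $\delta\geq d(\zero)$ we have $A_\delta=P$ and $\tau=\sigma$. If $d(A_\delta)<\delta$, then $A_{\delta-1}=A_\delta$. Otherwise Lemmas~\ref{lem-local} and~\ref{lem-step} and (P1) give $d(A_{\delta-1}+\cdot)=d(A_\delta+f+\cdot)$, where the row of $f$ is chosen proportionally to the weights among the rows which decrease $d$. The function $d(\bX(\tau)+\cdot)$ follows the same rule when $\delta$ is lowered by one.
\end{proof}

\section{Cost and Size of the Optimum}\label{sec-main}
\subsection{Contraction of a column}
Let $\V_1=\{j\in\V: r'(\be_j)=1\}$ and $b=\sum_{j\in\V_1}b_j$. By (P3), $\V_1$ is non-empty if $R'>0$. For $j\in\V_1$, \emph{instance $j$} has the same edges and the same row constraint, and
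\[
\text{column constraint }\bigl(r'(\be_j+\cdot)-1,\ d'(\be_j+\cdot)\bigr),\quad
\text{slack }\delta+1,\quad\text{penalty }\phi(\cdot+1).
\]
It satisfies Eq.~\ref{eq-compat}, with $R'$ replaced by $R'-1$. Its objects carry a superscript $j$. Let $\hat w$ denote the optimal value of $w$.

\begin{proposition}\label{prop-star}
For every penalty, $\sum_{j\in\V_1}b_j(\hat w-\hat w^j)_+$ has the same law as $\tau$.
\end{proposition}
\begin{proof}
Add a row $*$ of weight $\eta>0$, and consider the instance with
\[
r^*(\bz,z_*)=r(\bz)+\min\{z_*,1\},\qquad d^*(\bz,z_*)=d(\bz)+(1-z_*)_+,
\]
and slack $\delta+1$. Its feasible sets which avoid $*$ are those of the original instance. The others consist of one edge from $*$ to some $j\in\V_1$ and of a feasible set of instance $j$. So the optimum avoids $*$ iff, for each $j\in\V_1$, no edge from $*$ to $j$ costs less than $\hat w-\hat w^j$. This has probability
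\[
\E\exp\Bigl(-\eta\sum_{j\in\V_1}b_j(\hat w-\hat w^j)_+\Bigr).
\]
On the other hand, a set avoids $*$ iff $\be_*$ has a positive gain for $d^*$ at this set. By Proposition~\ref{prop-urn}, the same probability is that of $*$ having no arrival up to the time $\tau^*$ of the new instance. Before the first arrival of $*$, the conditions defining $\tau^*$ are those defining $\tau$. So this event occurs iff $*$ first arrives after $\tau$, which has probability $\E e^{-\eta\tau}$. The two Laplace transforms agree for all $\eta>0$.
\end{proof}

\begin{lemma}\label{lem-compare}
Let $\phi=0$, $k=d'(\zero)$ and $j\in\V_1$. Almost surely $C^j\leq C$. Equality holds iff $d'(\be_j)=k$ and $d(P)\leq\delta$, and then $N=N^j=k$.
\end{lemma}
\begin{proof}
Let $A=A_\delta$, and let $g$ be an imaginary edge at column $j$. If $r'(A+g)=|A|+1$, then $A$ is feasible for instance $j$. Otherwise, as $r'(g)=1$, matroid exchange gives $f\in A$ with $r'(A-f+g)=|A|=r'(A+g)$. By (P1), $d'(A-f+g)=0$. Since $d(A-f)\leq\delta+1$, the set $A-f$ is feasible for instance $j$. In both cases $C^j\leq C$.

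Suppose that $C^j=C$, so that both instances have the optimum $A$. The set $A$ spans the matroid $d'(\be_j)-d'(\be_j+\cdot)$. If $|A|>d'(\be_j)$, some $A-f$ still spans it, and is a cheaper feasible set of instance $j$. So $|A|\leq d'(\be_j)\leq k\leq|A|$, and $d'(\be_j)=k$.

Finally suppose that $d'(\be_j)=k$. By (P1), $d'(\be_j+\cdot)=d'$, so both instances have the same set $P$. By Proposition~\ref{prop-urn}, their optima both equal $P$ if $d(P)\leq\delta$. Otherwise their deficiencies are $\delta$ and $\delta+1$, so they differ.
\end{proof}

\subsection{Expected cost}
\begin{theorem}\label{th-cost}
For every instance, $\E C$ is the expected area of the region
\[
\mathcal{R}=\bigl\{(x,y)\in[0,\infty)^2:\ d(\bX(x))>\delta+r'(\bY(y))\ \text{ or }\ d'(\bY(y))>r(\bX(x))\bigr\}.
\]
\end{theorem}
\begin{proof}
We use induction on $R'$. If $R'=0$, then $d'=0$ and $d(\zero)\leq\delta$, so the optimum and $\mathcal{R}$ are both empty. Otherwise, Proposition~\ref{prop-star} with $\phi=0$ and Lemma~\ref{lem-compare} give
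\begin{equation}\label{eq-reccost}
\E C=\frac{\E\tau}{b}+\sum_{j\in\V_1}\frac{b_j}{b}\,\E C^j .
\end{equation}
Arrivals of $\bY$ outside $\V_1$ never affect $r'$ or $d'$. The first arrival in $\V_1$ occurs after a mean time $1/b$, at column $j$ with probability $b_j/b$. Below this time, each horizontal section of $\mathcal{R}$ is $[0,\tau)$. Above it, $\mathcal{R}$ is distributed as a translate of the region of instance $j$. So the expected area also satisfies Eq.~\ref{eq-reccost}.
\end{proof}

\noindent
For the constraints $(r,R-r)$ and $(r',0)$ with slack $R-k$, the region is $\{r(\bX)+r'(\bY)<k\}$. This recovers the known formula for the mean with $k$ prescribed edges \cite{was10,hw10}.

\subsection{Number of edges}
For $0\leq s\leq R$, let $d_s$ be the value of $d(\bX(x))$ while $r(\bX(x))=s$. It is well defined by (P1). The sequence $d_s$ is non-increasing, and $s+d_s$ is non-decreasing. Define $d'_t$ for $0\leq t\leq R'$ from $\bY$ in the same way. Call $(s,t)$ admissible if $s\leq d'_t$ and $t\leq(d_s-\delta)_+$.

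\begin{theorem}\label{th-size}
For every instance, $N$ has the same law as $M=\max\{s+t:(s,t)\text{ admissible}\}$.
\end{theorem}
\begin{proof}
If $R'=0$, then $N=M=0$. Let $R'>0$ and $k=d'(\zero)$. Let $b^0$ be the total weight of the columns $j\in\V_1$ with $d'(\be_j)=k$. We show that both $Z=N$ and $Z=M$ satisfy
\begin{equation}\label{eq-recsize}
b\,\E\psi(Z)=\sum_{j\in\V_1}b_j\,\E\psi(Z^j+1)-b^0\,\PP(d_k\leq\delta)\bigl(\psi(k+1)-\psi(k)\bigr)
\end{equation}
for every convex non-decreasing $\psi$. By induction on $R'$, this gives $\E\psi(N)=\E\psi(M)$. The functions $\psi(z)=(z-h)_+$ then identify the law.

\emph{The size $N$.} Take the penalty $\phi=\theta\psi$ with $\theta\geq0$. By Proposition~\ref{prop-star}, the expectation of $\sum_jb_j(\hat w-\hat w^j)_+$ does not depend on $\theta$. Almost surely, for all small enough $\theta$,
\[
\hat w-\hat w^j=C-C^j+\theta\bigl(\psi(N)-\psi(N^j+1)\bigr).
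\]
If $C>C^j$, the right derivative of $(\hat w-\hat w^j)_+$ at $\theta=0$ is $\psi(N)-\psi(N^j+1)$. If $C=C^j$ it is $0$, because $N=N^j$ and $\psi$ is non-decreasing. Sizes are at most $R'$, so the difference quotients are uniformly bounded. Differentiating under the expectation gives
\[
\sum_{j\in\V_1}b_j\,\E\Bigl[\bigl(\psi(N)-\psi(N^j+1)\bigr)\mathbf{1}_{C>C^j}\Bigr]=0.
\]
The events $C=C^j$ are described by Lemma~\ref{lem-compare}, and $d(P)$ has the law of $d_k$ by Proposition~\ref{prop-urn}. This proves Eq.~\ref{eq-recsize} for $N$.

\emph{The maximum $M$.} Condition on the first arrival of $\bY$ in $\V_1$ being at $j$. Then $d'_1=d'(\be_j)$, and $(d'_{t+1})_t$ is distributed as the column sequence of instance $j$. For $t\geq1$, the pair $(s,t)$ is admissible for instance $j$ iff $(s,t+1)$ is admissible for the original instance. Let $M^\circ$ be the maximum of $s+t$ over the admissible pairs of the original instance with $t\geq1$, or $-\infty$ if there is none. Then
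\[
M=\max\{k,M^\circ\},\qquad M^j+1=\max\{d'_1+1,M^\circ\}.
\]
There are three cases.
\begin{enumerate}
\item[$\bullet$] If $d'_1=k-1$, then $M=M^j+1$.
\item[$\bullet$] If $d'_1=k$ and $d_k>\delta$, then $(k,1)$ is admissible. So $M^\circ\geq k+1$ and $M=M^j+1$.
\item[$\bullet$] If $d'_1=k$ and $d_k\leq\delta$, each admissible pair with $t\geq1$ has $s\leq k$ and $s+t\leq s+d_s-\delta\leq k+d_k-\delta\leq k$. So $M=M^j=k$.
\end{enumerate}
The last case has probability $(b^0/b)\,\PP(d_k\leq\delta)$, which proves Eq.~\ref{eq-recsize} for $M$.
\end{proof}

\begin{corollary}\label{cor-size}
Let $\delta=0$ and $0\leq L\leq\min\{R,R'\}$. Let $s_L=\min\{s:s+d_s\geq L\}$ and $t_L=\min\{t:t+d'_t\geq L\}$. Then $\PP(N\geq L)=\PP(s_L+t_L\leq L)$.
\end{corollary}
\begin{proof}
Lowering a coordinate preserves admissibility, so $M\geq L$ iff some pair with $s+t=L$ is admissible. Such a pair is admissible iff $s+d_s\geq L$ and $t+d'_t\geq L$, that is iff $s\geq s_L$ and $t\geq t_L$.
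\end{proof}

\section{Solving the Random LSAPE}\label{sec-appli}
\subsection{Exact formulas}
We return to Problem~\ref{pb-random}. The law of $I_k$ is explicit. Run its urn in continuous time, and let $\Gamma_k$ be a sum of $k$ independent exponentials of rate $1$. The $k$th arrival of $\epsilon$ occurs at time $\Gamma_k/\beta$. Given $\Gamma_k$, the variable $I_k$ is binomial with parameters $n$ and $1-e^{-\Gamma_k/\beta}$. So
\[
\PP(I_k=i)=\binom ni\sum_{h=0}^i(-1)^h\binom ih\Bigl(\frac{\beta}{\beta+n-i+h}\Bigr)^k .
\]
The law of $J_l$ is obtained by replacing $(n,\beta)$ by $(m,\alpha)$.

\begin{theorem}\label{th-lsape}
Eq.~\ref{eq-mean} and Eq.~\ref{eq-law} hold for all $n,m\geq1$ and $\alpha,\beta>0$. When $n=m$,
\begin{equation}\label{eq-parisi}
\E C=\sum_{k=1}^n\frac1{k^2}-\sum_{k=1}^n\ \sum_{\substack{i,j\geq0\\i+j=n-k}}\frac{\PP(I_k\leq i)\,\PP(J_k\leq j)}{(n-i)(n-j)} .
\end{equation}
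\end{theorem}
\begin{proof}
Give weight $1$ and degree bounds $[1,1]$ to the $n$ rows and the $m$ columns. Add a row $\epsilon$ with weight $\beta$ and bounds $[0,m]$, and a column $\epsilon$ with weight $\alpha$ and bounds $[0,n]$. Take $\delta=0$. The optimum has no edge joining the two elements $\epsilon$, since such an edge could be deleted. Between any other pair it can only use the cheapest edge, whose cost has the law required by Problem~\ref{pb-random}. So it is the optimal $\epsilon$-assignment, and $N=n+m-S$.

Let $X_\circ$ be the number of ordinary rows which have arrived, and $X_\epsilon$ the number of arrivals of $\epsilon$. Then $d(\bX)=n-X_\circ$ and $r(\bX)=X_\circ+\min\{X_\epsilon,m\}$, and similarly for the columns. So
\[
\mathcal{R}=\{X_\circ+Y_\circ+Y_\epsilon<n\}\cup\{X_\circ+Y_\circ+X_\epsilon<m\}.
\]
As $\epsilon$ arrives at rate $\beta$, the expected time spent in the state $(X_\circ,X_\epsilon)=(i,k-1)$ is $\PP(I_k=i)/\beta$. The same holds for the columns, so Theorem~\ref{th-cost} gives Eq.~\ref{eq-mean}.

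Now let $L=n+m-q$. Since $r(\bX)+d(\bX)=n+\min\{X_\epsilon,m\}$, we have $s_L=I_{m-q}+m-q$. Likewise $t_L=J_{n-q}+n-q$. Corollary~\ref{cor-size} gives Eq.~\ref{eq-law}.

For $n=m$, the region is $\{\min\{X_\epsilon,Y_\epsilon\}<n-X_\circ-Y_\circ\}$. For $i<n$, a new ordinary row arrives at rate $n-i$ while $X_\circ=i$. So the expected time with $X_\circ=i$ is $1/(n-i)$, and the expected time with $X_\circ=i$ and $X_\epsilon\geq k$ is $\PP(I_k\leq i)/(n-i)$. Eq.~\ref{eq-parisi} follows from the classical identity $\sum_{i+j<n}\frac1{(n-i)(n-j)}=\sum_{k\leq n}1/k^2$.
\end{proof}

\begin{example}
Let $\alpha=\beta=1$. For $n=m=1,2,3$, the expected costs are $3/4$, $83/81$ and $43103/36864$. For $n=m=2$, the number of substitutions is $0$, $1$, $2$ with probabilities $1/81$, $26/81$, $54/81$. For any $n=m$, the variables $I_1$ and $J_1$ are uniform on $\{0,\ldots,n\}$. So the optimum uses only substitutions with probability $(n+2)/(2n+2)$. This agrees with the probability, found in \cite{lw04}, that a single zero of an $(n+1)\times(n+1)$ exponential matrix belongs to the optimal assignment.
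\end{example}

\subsection{Large sets}
Let $n=m$, and let $K=n-S$ be the number of removals, which is also the number of insertions. Set $G_k(z)=\PP(\Gamma_k\leq z)$.

\begin{corollary}\label{cor-limit}
Fix $\alpha$ and $\beta$, and let $n\to\infty$. For each $k\geq1$,
\[
\PP(K\geq k)\to\PP\bigl(e^{-\Gamma_k/\beta}+e^{-\Gamma'_k/\alpha}>1\bigr),
\]
where $\Gamma'_k$ is an independent copy of $\Gamma_k$. Moreover $\E C=\sum_{k\leq n}1/k^2-\kappa/n+o(1/n)$, with
\[
\kappa=\sum_{k\geq1}\int_0^1\frac{G_k(-\beta\log(1-u))\,G_k(-\alpha\log u)}{u(1-u)}\,du<\infty.
\]
\end{corollary}
\begin{proof}
By the law of large numbers, $I_k/n$ converges in law to $1-e^{-\Gamma_k/\beta}$, and similarly for $J_k/n$. The limits are continuous, so the first claim follows from Eq.~\ref{eq-law}.

In Eq.~\ref{eq-parisi}, $n^2$ times the term $(k,i)$ tends to the $k$th integrand when $i/n\to u\in(0,1)$. It suffices to bound this term by $O(n^{-2}k^{-2})$ uniformly, and to apply dominated convergence. By symmetry assume that $i\leq j$. Then $n-i\geq n/2$ and $n-j\geq i+1$. The event $I_k\leq i$ means that $\epsilon$ arrives at least $k$ times before the $(i+1)$th new row. This number of arrivals is a sum of $i+1$ independent geometric variables with means at most $2\beta/n$. Its second moment is $O((i+1)/n)$. So $\PP(I_k\leq i)=O((i+1)/(nk^2))$, which gives the bound.
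\end{proof}

\noindent
For $\alpha=\beta=1$, the limit of $\PP(K\geq k)$ is the probability that two independent products of $k$ uniform variables on $[0,1]$ sum to more than $1$. It equals $1/2$ for $k=1$ and $\pi^2/12-3/4$ for $k=2$. The first two terms of $\kappa$ are $1$ and $5-\pi^2/2$.

\subsection{Link to edge covers}
Consider $K_{n,m}$ with independent exponential costs of rate $1$. An edge cover is a set of edges which meets every vertex. Let $D_s$ be the number of rows missed by $s$ independent uniform draws, and let $D'_t$ be the same for the columns, independently.

\begin{corollary}\label{cor-cover}
The cheapest edge cover of $K_{n,m}$ has expected cost
\[
\frac nm+\frac mn-\frac1{nm}\sum_{s=0}^{m-1}\sum_{t=0}^{n-1}\PP(D_s>t)\,\PP(D'_t>s).
\]
Its number of edges has the same law as $\max\{s+t: t\leq D_s,\ s\leq D'_t\}$.
\end{corollary}
\begin{proof}
Give weight $1$ and bounds $[1,n+m]$ to every vertex. A minimal cover has no parallel edges, so this instance has the required optimum. Up to the value $n+m$, each rank simply counts the arrivals, and larger values play no role in Theorems~\ref{th-cost} and~\ref{th-size}. This gives the law of the size, and the mean $\frac1{nm}\sum_{s,t\geq0}\PP(D_s>t\text{ or }D'_t>s)$. We conclude by inclusion and exclusion, since $\sum_{s,t}\PP(D_s>t)=\sum_s\E D_s=n^2$, and similarly for the columns.
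\end{proof}

\begin{example}
On $K_{3,3}$ the expected cost is $4/3$, against $49/36$ for a perfect matching, and the cover has four edges with probability $1/9$. On $K_{n,n}$ we have $D_{\lfloor xn\rfloor}/n\to e^{-x}$ in probability. So the normalized double sum tends to the area of $\{y<e^{-x},\ x<e^{-y}\}$, which is $2-2\Omega-\Omega^2$. This recovers the limit $\Omega^2+2\Omega$ of \cite{hw10}.
\end{example}

\section*{Conclusion}
We have computed the expected cost of the random LSAPE and the law of its number of substitutions. Both come from formulas which hold for all degree bounds on a complete bipartite multigraph, with no prescribed number of edges. The two phases of the Hungarian algorithm with edition account for the two inequalities which define the region $\mathcal{R}$. The exactness relies on exponential costs with rates of product form. The higher moments of the cost, and its joint law with the number of operations, are not determined here.

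\footnotesize
\begin{thebibliography}{99}
\bibitem{ald01} D.~Aldous. The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures \& Algorithms}, 18:381--418, 2001.
\bibitem{bf16} K.~B\'erczi and A.~Frank. Supermodularity in unweighted graph optimization I: Branchings and matchings. arXiv:1608.05722, 2016.
\bibitem{bb16} S.~Bougleux and L.~Brun. Linear sum assignment with edition. arXiv:1603.04380, 2016.
\bibitem{bcr02} M.~W. Buck, C.~S. Chan, and D.~P. Robbins. On the expected value of the minimum assignment. \emph{Random Structures \& Algorithms}, 21:33--58, 2002.
\bibitem{ft88} A.~Frank and \'E.~Tardos. Generalized polymatroids and submodular flows. \emph{Mathematical Programming}, 42:489--563, 1988.
\bibitem{hw10} M.~Hessler and J.~W\"astlund. Edge cover and polymatroid flow problems. \emph{Electronic Journal of Probability}, 15:2200--2219, 2010.
\bibitem{lw04} S.~Linusson and J.~W\"astlund. A proof of Parisi's conjecture on the random assignment problem. \emph{Probability Theory and Related Fields}, 128:419--440, 2004.
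\bibitem{mor26} G.~Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.
\bibitem{nps05} C.~Nair, B.~Prabhakar, and M.~Sharma. Proofs of the Parisi and Coppersmith--Sorkin random assignment conjectures. \emph{Random Structures \& Algorithms}, 27:413--444, 2005.
\bibitem{par98} G.~Parisi. A conjecture on random bipartite matching. arXiv:cond-mat/9801176, 1998.
\bibitem{rb09} K.~Riesen and H.~Bunke. Approximate graph edit distance computation by means of bipartite graph matching. \emph{Image and Vision Computing}, 27:950--959, 2009.
\bibitem{was05} J.~W\"astlund. A proof of a conjecture of Buck, Chan, and Robbins on the expected value of the minimum assignment. \emph{Random Structures \& Algorithms}, 26:237--251, 2005.
\bibitem{was09} J.~W\"astlund. An easy proof of the $\zeta(2)$ limit in the random assignment problem. \emph{Electronic Communications in Probability}, 14:261--269, 2009.
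\bibitem{was09b} J.~W\"astlund. Replica symmetry and combinatorial optimization. arXiv:0908.1920, 2009.
\bibitem{was10} J.~W\"astlund. The mean field traveling salesman and related problems. \emph{Acta Mathematica}, 204:91--150, 2010.
\bibitem{was26} J.~W\"astlund. Moment generating functions in combinatorial optimization: Bipartite matching. arXiv:2602.07563, 2026.
\end{thebibliography}

\end{document}
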